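# The Reliability of Approximate Support Recovery near the Optimal Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Bernoulli–Gaussian vector is observed through an i.i.d. Gaussian matrix at a fixed sampling rate and SNR. We study the probability, averaged over the matrix, that the fraction of support errors exceeds a level $D$. We assume that state evolution has a unique nondegenerate fixed point and that $D$ lies in an interval just above the optimal distortion $D_*$. For fractional estimates, whose entries lie in $[0,1]$, we determine the optimal error exponent exactly, and one polynomial-time estimator attains it at every level in the interval. For set estimates we determine the exponent up to $O((D-D_*)^3)$, which identifies its leading quadratic term. We also prove that thresholding the exact posterior marginals is exponentially less reliable than the best set estimate. The fixed-point assumption holds at every SNR once the sampling rate exceeds a constant times $\kappa\log^2(1/\kappa)$, where $\kappa\le1/2$ is the sparsity rate.**

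## I. Introduction

When the sparsity rate, sampling rate and SNR are held fixed, any estimate of the support of a sparse vector makes a positive fraction of errors [2], [3]. Reeves and Gastpar [1] judge an estimate by the probability that this fraction exceeds a tolerated level. They observe that the optimal estimate depends on the level, and give an example with four unknowns in which ignoring the level is costly. Their note raises two questions. Does tuning to the level make recovery significantly more reliable? Can one estimator serve all levels?

The analysis in [1] fixes the dimension and sends the SNR to zero or infinity. Here the SNR is fixed and the dimension grows. The error probability then decays exponentially, and both questions concern its exponent, the *reliability function*.

We treat levels near the optimal distortion, under a standard fixed-point condition. Among set estimates, tuning to the level gains an exponential factor over the rule that minimizes the expected number of errors. Among fractional estimates, the reliability function has a single-letter formula, and it is attained by an estimator that is not told the level.

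## II. Results

Let $Y=AX+W$, where $X\in\mathbb R^n$ has i.i.d. entries with law $P=(1-\kappa)\delta_0+\kappa\mathcal N(0,1)$, the $m\times n$ matrix $A$ has i.i.d. $\mathcal N(0,s/n)$ entries, and $W\sim\mathcal N(0,I_m)$. The three are independent. The parameters $\kappa\in(0,1/2]$, $s>0$ and $\rho=\lim m/n\in(0,\infty)$ are fixed and known. The SNR per sample is $\kappa s$.

Put $g(x)=\mathbf 1\{x\ne0\}$. The distortion of $a\in[0,1]^n$ is
$$d(a,x)=\frac1n\sum_i|a_i-g(x_i)|.$$
A *set estimate* has $a\in\{0,1\}^n$, and $d$ is its fraction of errors. A *fractional estimate* has $a\in[0,1]^n$, and $d$ is the mean fraction of errors of a random set with inclusion probabilities $a_i$. Let $p_n^{\rm set}(D)$ and $p_n^{\rm frac}(D)$ be the infima of $\Pr\{d(\hat a(A,Y),X)>D\}$ over the two classes.

Consider the scalar channel $R=bX+\sqrt b\,N$, with $X\sim P$ and $N\sim\mathcal N(0,1)$. Write $M$ and $V$ for the posterior mean and variance, and $\Pi=\Pr\{X\ne0\mid R\}$. Define
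$$\operatorname{mmse}(b)=\mathbb EV,\qquad \operatorname{err}(b)=\mathbb E\min(\Pi,1-\Pi),\qquad \mathsf b(v)=\frac{\rho s}{1+sv}.$$

**Condition U.** The equation $b=\mathsf b(\operatorname{mmse}(b))$ has exactly one solution $b_*$, and $\Delta:=\rho/b_*^2-\mathbb EV^2>0$ at $b=b_*$.

**Proposition 1.** *There is an absolute constant $C$ such that Condition U holds for every $s$ if $\rho\ge C\kappa\log^2(1/\kappa)$. It also holds whenever $3\kappa\rho s^2<1$.*

Let $v_*=\operatorname{mmse}(b_*)$ and $D_*=\operatorname{err}(b_*)$. In the channel with $b=b_*$, let $\ell=|\mathbf 1\{\Pi>1/2\}-g(X)|$ and $S=(X-M)^2$. Set
$$\theta=-\operatorname{err}'(b_*)/\Delta,\qquad \sigma^2=\operatorname{Var}(\ell+\theta S)-2\rho\theta^2/b_*^2. \tag{1}$$

The exponent is built from three functions:
$$K(b)=\frac\rho2\log\frac b{\rho s}+\frac\rho2-\frac b{2s},$$
$$r(u;b,\lambda)=\inf_{\mu:\ \mathbb E_\mu x=u}\Big\{\mathrm{KL}(\mu\|P)+\frac b2\operatorname{Var}_\mu x-\lambda\min(\mathbb E_\mu g,1-\mathbb E_\mu g)\Big\}, \tag{2}$$
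$$\Phi(\lambda,b,\beta)=K(b)-K(\beta)+\log\int\sqrt{\frac\beta{2\pi}}\;e^{-\min_u[\beta(t-u)^2/2+r(u;b,\lambda)]}\,dt. \tag{3}$$
Under Condition U and for small $\lambda\ge0$, the function $\Phi(\lambda,\cdot,\cdot)$ has a unique critical point near $(b_*,b_*)$. Call its value there $\Lambda(\lambda)$. Lemma 1 shows that $\Lambda'(0)=D_*$ and $\Lambda''(0)=\sigma^2>0$. For $D$ slightly above $D_*$, define
$$E(D)=\lambda D-\Lambda(\lambda),\qquad\text{where }\Lambda'(\lambda)=D.$$

In the following theorems, $D_1>D_*$ and $c,C>0$ depend only on $(\kappa,\rho,s)$.

**Theorem 1 (Fractional estimates).** *Assume Condition U. There is a fractional estimator $\hat a$, not depending on $D$, such that for every $D\in(D_*,D_1)$,*
$$\lim_n-\tfrac1n\log p_n^{\rm frac}(D)=\lim_n-\tfrac1n\log\Pr\{d(\hat a,X)>D\}=E(D).$$
*It uses polynomially many arithmetic operations and evaluations of fixed scalar functions.*

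**Theorem 2 (Set estimates).** *Assume Condition U and let $D\in(D_*,D_1)$. Every limit point of $-\frac1n\log p_n^{\rm set}(D)$ lies in $[E(D)-C(D-D_*)^3,\,E(D)]$. In particular, it equals*
$$\frac{(D-D_*)^2}{2\sigma^2}+O\big((D-D_*)^3\big).$$

The *marginal MAP* estimate selects $i$ when $\Pr\{X_i\ne0\mid A,Y\}>1/2$. It minimizes the expected distortion. Let $p_n^{\rm MAP}(D)$ be the probability that its distortion exceeds $D$.

**Theorem 3 (The level matters).** *Assume Condition U and let $D\in(D_*,D_1)$. For all large $n$,*
$$p_n^{\rm MAP}(D)\ge e^{c(D-D_*)^3n}\,p_n^{\rm set}(D).$$

## III. Discussion

Earlier sharp results for this model concern typical performance. The value $D_*$ is the replica prediction for support recovery [2], [4]. The underlying replica formula was proved in [5], [6], and under Condition U approximate message passing (AMP) reaches $D_*$ [2], [7]. Rush and Venkataramanan [8] proved exponential concentration for each fixed number of AMP iterations, without sharp constants. To our knowledge, neither the optimal exponent nor its leading coefficient had been determined. The function $E$ plays the role of Marton's exponent [9] in source coding.

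The exponent is not obtained by replacing the problem with $n$ independent scalar channels. That would give $\operatorname{Var}\ell$ in place of (1). Moreover, for independent channels the marginal MAP estimate is the best set estimate at every level, by stochastic domination. Theorem 3 is therefore caused by posterior correlations between coordinates. It is a high-dimensional counterpart of Proposition 2 in [1], and by Proposition 1 it applies at every sufficiently low fixed SNR.

The estimator in Theorem 1 minimizes an approximate exponential moment of the distortion, as in risk-sensitive estimation [10]. It chooses the risk parameter $\lambda$ from the data. This works because the posterior expected distortion itself fluctuates, which makes a certain free energy concave in $\lambda$; see (7).

Several tools come from other work.

- The Thouless–Anderson–Palmer (TAP) free energy for regression appears in [11] and is studied rigorously in [12]–[14]. At $\lambda=0$, the penalty (2) is essentially that of Gribonval [15].
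- The use of many nearly orthogonal samples follows Subag [16]. Lemma 2 is an elementary decomposition of the kind in [17].
- Kac–Rice calculations and local convexity for TAP functionals were developed in [18], [19]. Large deviations of a spin-glass TAP maximum are studied in [20].
- The integral in Lemma 4 is a weighted Wills functional; see [21].

The results have limits. We do not determine the exact exponent for set estimates, the endpoint $D_1$ is not explicit, and multiple fixed points are excluded. Unlike in [1], the support size is random and the error probability is averaged over $A$.

## IV. Proofs

Condition U is assumed until Section IV-H. Constants $c,C$ may depend on previously fixed parameters but not on $n$, which is taken large. An event is *likely* if it fails with probability at most $e^{-cn}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A vector $u$ is *$\delta$-typical* if its empirical law is within $\delta$, in Wasserstein-2 distance, of the law of $M$ at $b_*$.

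We use Gaussian concentration and isoperimetry, and Gordon's inequality [22], [23] in the following form. If $\mathsf G,\gamma_0,N,H$ are independent with standard Gaussian entries, then
$$\sup_u\min_\xi\,[\langle\xi,\mathsf Gu\rangle+\gamma_0|\xi||u|+\psi(u,\xi)]$$
is stochastically dominated by
$$\sup_u\min_\xi\,[|\xi|\langle N,u\rangle+|u|\langle H,\xi\rangle+\psi(u,\xi)].$$
Here $u$ ranges over a bounded set and may carry extra parameters, $\xi$ ranges over a compact set, and $\psi$ is continuous in $\xi$. Deleting the $\gamma_0$ term costs at most a factor two in upper tail probabilities.

### A. The scalar problem

Define
$$q(u;b,\zeta)=\inf_{\mu:\ \mathbb E_\mu x=u}\{\mathrm{KL}(\mu\|P)+\tfrac b2\operatorname{Var}_\mu x-\zeta\,\mathbb E_\mu g\}.$$
The minimizer is $\mu_{u,b,\zeta}\propto e^{Rx-bx^2/2+\zeta g(x)}P(dx)$, with $R$ chosen to give mean $u$. Any other $\mu$ with mean $u$ exceeds the infimum by $\mathrm{KL}(\mu\|\mu_{u,b,\zeta})$.

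The function $q+bu^2/2$ is the Legendre transform of
$$R\mapsto\log\big(1-\kappa+\kappa e^\zeta(1+b)^{-1/2}e^{R^2/(2(1+b))}\big),$$
which is a quadratic plus a rapidly decreasing function. Hence, locally uniformly in $(b,\zeta)$, the function $q-u^2/2$ has bounded derivatives of all orders, and $q_{uu}+b=1/\operatorname{Var}\mu_{u,b,\zeta}\in[c,C]$. These measures are thus uniformly sub-Gaussian about their means. If $\mu$ is a product of them and $\mu'$ is any product law, the entropy inequality gives, for $\varepsilon\le1$,
$$\mathrm{KL}(\mu'\|\mu)\le\varepsilon n\ \Longrightarrow\ |\mathbb E_{\mu'}(x,g(x))-\mathbb E_\mu(x,g(x))|\le C\sqrt{\varepsilon n},\quad |v(\mu')-v(\mu)|\le C\sqrt\varepsilon. \tag{4}$$
Here $v(\cdot)$ is the average coordinate variance.

The inclusion probability $\pi(u;b,\zeta)=-q_\zeta$ increases in $|u|$ and in $\zeta$. It equals $1/2$ exactly when
$$\zeta=\zeta_0(u;b):=\log\frac{(1-\kappa)\sqrt{1+b}}\kappa-2(1+b)u^2.$$
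Let $\pm u_b$ be the two simple zeros of $\zeta_0$, and put $a_0(u)=\mathbf 1\{|u|>u_{b_*}\}$.

Replacing the minimum in (2) by $\mathbb E_\mu|a-g|$ gives
$$r^a(u;b,\lambda)=q(u;b,\lambda(1-2a))-\lambda a.$$
This is concave in $a$, with derivative $\lambda(2\pi-1)$. For $\lambda>0$ its maximizer $a(u;b,\lambda)$ is $\frac12-\frac{\zeta_0}{2\lambda}$ clipped to $[0,1]$. At that point $\mathbb E_\mu|a-g|=\min(\pi,1-\pi)$, so $r=\max_ar^a$. In $u$, the function $r$ is $C^1$ and piecewise smooth, with $c-b\le r^a_{uu}\le r_{uu}\le C$ at the maximizing $a$.

For $\beta$ near $b$, the minimizer in (3) satisfies $\beta(t-u)=r_u$, so $dt/du=(r_{uu}+\beta)/\beta$. Let $\varrho$ be the integrand of (3), normalized to a probability density. Then $\varrho'/\varrho=-r_u$, and integration by parts gives
$$2\Phi_\beta=\mathbb E_\varrho\frac1{r_{uu}+\beta}-2K'(\beta). \tag{5}$$

In the channel at $b_*$, put $h=R-b_*M=q_u(M;b_*,0)$ and $U=\min(\Pi,1-\Pi)$.

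**Lemma 1.** *The function $\Phi$ extends smoothly to a neighborhood of $(0,b_*,b_*)$, and $4\Phi_{\beta\beta}>\rho/b_*^2-v_*^2>0$ at that point. The critical point defining $\Lambda$ is locally unique, and locally $\Lambda=\max_b\min_\beta\Phi$. Moreover,*
$$\Lambda(\lambda)=\lambda D_*+\tfrac12\sigma^2\lambda^2+O(\lambda^3),\qquad\sigma^2\ge\operatorname{Var}(U+\theta V)>0. \tag{6}$$
*For real $\lambda,\vartheta$ and $\eta=\theta\lambda-\vartheta$,*
$$\mathbb E\operatorname{Var}\Big(\lambda\ell+\vartheta S+\frac{\eta hX}{b_*}\,\Big|\,R\Big)+\frac{\eta^2}{b_*s}-\frac{2\rho\vartheta^2}{b_*^2}-\sigma^2\lambda^2=-\Delta\eta^2-\lambda^2\operatorname{Var}(U+\theta V). \tag{7}$$

*Proof:* Let $\gamma=\theta\Delta$, let $k=\mathbb EV''(R)$ be the mean fourth posterior cumulant, and let $j=\mathbb E[h\operatorname{Cov}(\ell,X|R)]/b_*$. Integration by parts gives $\mathbb E[hf(R)]=b_*\mathbb Ef'(R)$. Since $h'=1-b_*V$ and $v_*+1/s=\rho/b_*$, we obtain
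$$\frac{\mathbb E[h\operatorname{Cov}(S,X|R)]}{b_*}=k,\qquad\frac{\mathbb E[h^2V]}{b_*^2}+\frac1{b_*s}=k+\Delta>0.$$
Since $U'=\operatorname{Cov}(\ell,X|R)$ almost everywhere, we also obtain $\operatorname{Cov}(U,h^2/b_*^2+V)=j$. Differentiating the channel density with the decision rule for $R/b$ held fixed then gives
$$2\gamma=\operatorname{Cov}\big(\ell,(R/b_*-X)^2\big)=\mathbb E\operatorname{Cov}(\ell,S|R)-j.$$
The first three terms of (7) therefore sum to
$$\lambda^2\mathbb E\operatorname{Var}(\ell|R)+2\lambda j(\vartheta+\eta)+k(\vartheta+\eta)^2+4\gamma\lambda\vartheta-2\Delta\vartheta^2+\Delta\eta^2.$$
As $\vartheta+\eta=\theta\lambda$, this is $-\Delta\eta^2$ plus a constant times $\lambda^2$. Setting $\eta=0$ and using the law of total variance identifies the constant, and proves (7). Taking $\vartheta=0$, $\lambda=1$ gives $\sigma^2\ge\operatorname{Var}(U+\theta V)$. This variance is positive because $U$ has a corner and $V$ is smooth.

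Next split the integral in (3) according to whether the optimal $a$ is $0$, $1$ or fractional. There are five intervals. Their endpoints and integrands are smooth in the parameters, because the zeros of $\zeta_0$ are simple. This gives the smooth extension.

Put $\vartheta=(\beta-b)/2$. The exponent in (3) equals
$$\min_a\sup_\mu\big[-\tfrac\beta2\mathbb E_\mu(t-x)^2-\mathrm{KL}(\mu\|P)+\vartheta\operatorname{Var}_\mu x+\lambda\mathbb E_\mu|a-g|\big].$$
In particular $\Phi(0,b,b)=0$. Fix $a$ at the MAP decision of the channel at $\beta$, and replace $\operatorname{Var}_\mu x$ by $\mathbb E_\mu(x-M)^2$. Both changes affect the integral only at third order in $(\lambda,\vartheta)$. A cumulant expansion then gives, up to third-order terms,
$$\Phi=\lambda D_*+(\beta-b_*)(\Delta\vartheta-\gamma\lambda)+\tfrac12\operatorname{Var}(\lambda\ell+\vartheta S)-\rho\vartheta^2/b_*^2.$$
Thus $4\Phi_{\beta\beta}=k+2\Delta+\operatorname{Var}V$, which exceeds $\Delta+\operatorname{Var}V=\rho/b_*^2-v_*^2$. The Hessian in $(b,\beta)$ has determinant $-\Delta^2/4$. The implicit function theorem gives the max–min point, at which $\vartheta=\theta\lambda+O(\lambda^2)$. This proves (6). ∎

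### B. Variational bounds on the posterior

Let $Z(dx)=e^{-|y-Ax|^2/2}P^n(dx)$, with total mass $Z\le1$. Let $\Xi$ be the product of the law of $A$ and the measure $(2\pi)^{-m/2}dy$. The observation $(A,Y)$ has law $Z\,d\Xi$.

For a law $\nu$, and for a product law $\mu$ with mean $u$ and average variance $v$, define
$$\mathcal G(\nu)=-\tfrac12\mathbb E_\nu|y-Ax|^2-\mathrm{KL}(\nu\|P^n),$$
$$T(\mu)=-\tfrac12|y-Au|^2-\mathrm{KL}(\mu\|P^n)-\tfrac{\rho n}2\log(1+sv).$$
Note that $-\frac\rho2\log(1+sv)=\max_b[K(b)-bv/2]$, attained at $b=\mathsf b(v)$.

Call $\nu$ *$\delta$-pure* if $|x|^2$ varies by at most $\delta n$ on its support and the covariance of $(x,g(x))$ has norm at most $\delta n$.

**Lemma 2.** *Given $B,\delta$, there is $N_0$ with the following property. Every law on $\{|x|\le B\sqrt n\}$ has disjoint cells, each of mass at least $1/N_0$ and together of mass at least $1-\delta$, whose conditional laws are $\delta$-pure.*

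*Proof:* First partition by the value of $|x|^2$. In each subsequent round, cut every impure cell into slabs of width $\sqrt{\delta n}$ along the top eigenvector of its covariance. This lowers its mean conditional trace by at least $3\delta n/4$. The initial trace is at most $(B^2+1)n$, so after boundedly many rounds the impure mass is below $\delta/2$. Discard the impure cells and the very light ones. ∎

If $\nu$ is the conditional law of a cell of mass $p$ under a law proportional to $e^fd\mu$, then
$$\log\int e^fd\mu=\mathbb E_\nu f-\mathrm{KL}(\nu\|\mu)-\log p. \tag{8}$$

**Lemma 3.** *Given $B,\varepsilon$, there is $\delta>0$ such that the following holds with probability at least $1-e^{-Bn}$. Every $\delta$-pure $\nu$ on $\{|x|\le B\sqrt n\}$, with mean $u$, average variance $v$ and marginals $\nu_i$, satisfies*
$$\tfrac12\mathbb E_\nu|A(x-u)|^2+\mathrm{KL}(\nu\|\otimes\nu_i)\ge\tfrac{\rho n}2\log(1+sv)-\varepsilon n.$$
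*Consequently $\mathcal G(\nu)\le T(\otimes\nu_i)+\varepsilon n$ for all $y$.*

*Proof:* We may assume $\|A\|\le C(B)$. Round all coordinates to $\eta\mathbb Z$. This does not increase the divergence, and it changes the first term by $O(\eta n)$. Let $\mathbf X$ be the $n\times L$ matrix of $L$ independent rounded samples. Obtain $\tilde{\mathbf X}$ by subtracting the average column from each column.

For a row $\xi\in(\eta\mathbb Z)^L$ with $N(\xi)$ distinct rearrangements, set
$$Q(\xi)=\frac{e^{-t\|\xi\|_1/\eta}}{C_tN(\xi)},\qquad C_t=\prod_{l\in\mathbb Z\setminus\{0\}}(1-e^{-t|l|})^{-1}.$$
The mass of $Q$ is at most one, and any i.i.d. law gives $\xi$ probability at most $1/N(\xi)$. Hence
$$\mathrm{KL}(\operatorname{law}\mathbf X\|Q^n)\le L\,\mathrm{KL}(\nu\|\otimes\nu_i)+n\log C_t+CtLn/\eta.$$

Let $\Psi=-\frac12\|A\tilde{\mathbf X}\|_F^2+\frac m2\log\det(I+s\tilde{\mathbf X}^T\tilde{\mathbf X}/n)$. Since $\mathbb E_Ae^\Psi=1$, we have $\int e^\Psi dQ^n\le e^{2Bn}$ except with probability $e^{-2Bn}$. This event does not involve $\nu$. On it, the entropy inequality gives
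$$\mathbb E\Psi\le2Bn+\mathrm{KL}(\operatorname{law}\mathbf X\|Q^n).$$
Divide by $L$. The quadratic term is at most $\frac12\mathbb E_\nu|A(x-u)|^2+O(\eta n)$ in absolute value. Since $\log(1+sx^2)$ is Lipschitz, undoing the rounding and centering at $u$ changes $L^{-1}\mathbb E\log\det$ by $O(\eta+L^{-1/2})$. For fixed $L$, the resulting normalized Gram matrix approaches $vI$ as $\delta\to0$. Choose $\eta,t,L,\delta$ in that order. ∎

For a function $f$ that is bounded above and equals $-\infty$ outside $\{|u|\le B\sqrt n\}$, put
$$\mathcal W_\beta(f)=\int(\beta/2\pi)^{n/2}\exp\sup_u\big[f(u)-\tfrac\beta2|t-u|^2\big]dt.$$

**Lemma 4.** *Let $\omega=\sqrt{n\beta/s}$. Uniformly in $f$, and locally uniformly in $\beta>0$,*
$$\int\exp\sup_u\big[f(u)-\tfrac12|y-Au|^2+\tfrac12(|y-Au|-\omega)^2\big]d\Xi\le e^{-nK(\beta)+o(n)}\mathcal W_\beta(f). \tag{9}$$
*If $f=-\infty$ off the shell $0\le|u|-\sqrt{\alpha n}\le1$, then*
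$$\mathbb E\exp\sup_u\big[f(u)-\tfrac12|Au|^2\big]\le e^{nJ+o(n)}\mathcal W_\beta(f), \tag{10}$$
*where $J=\frac\beta{2s}+\max_{\chi>0}\big[\rho\log\chi-\frac\rho2(\chi^2-1)-\chi\sqrt{\rho\beta\alpha}\big]$.*

*Proof:* There are $O(\sqrt n)$ shells, so consider one. Apply Gordon's inequality with $|\xi|=\omega$ and $\psi=f(u)-\beta|u|^2/2-\langle\xi,y\rangle$, and take exponential moments. The extra term on the left is $\sqrt\beta|u|\gamma_0$. Restrict $\gamma_0$ to a unit interval at $\sqrt{\beta\alpha n}$. There the Gaussian density times $e^{\sqrt\beta|u|\gamma_0-\beta|u|^2/2}$ is bounded below. Thus
$$\mathbb E\,e^{\sup_u[f(u)-\omega|y-Au|]}\le C\,\mathcal W_\beta(f)\;\mathbb E\,e^{-\omega|y-\sqrt{s\alpha}H|+\sqrt\beta|H|}.$$
Multiply by $e^{\omega^2/2}$. For (9), integrate over $y$ and use $(2\pi)^{-m/2}\int e^{\omega^2/2-\omega|y|}dy=e^{-nK(\beta)+o(n)}$. For (10), put $y=0$ and apply Laplace's method to $\chi=|H|/\sqrt m$. ∎

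We will evaluate $\mathcal W_\beta$ as follows. Let $\mu^0$ be a product prior, and let $\mu^t$ be its posterior given $t=x+N/\sqrt\beta$. For a family $\mathcal M$ of product laws, let $f(u)$ be the supremum of $-\mathrm{KL}(\mu\|\mu^0)-\beta nv(\mu)/2$ over members with mean $u$. Completing the square gives
$$\mathcal W_\beta(f)=\mathbb E_t\exp\Big[-\inf_{\mu\in\mathcal M}\mathrm{KL}(\mu\|\mu^t)\Big]. \tag{11}$$

**Lemma 5.** *For each $\varepsilon>0$ there is $c>0$ such that the following is likely. Every product law with $T(\mu)\ge\log Z-cn$ has an $\varepsilon$-typical mean $u$, and satisfies $|v(\mu)-v_*|\le\varepsilon$ and $\big|s|y-Au|^2/n-b_*\big|\le\varepsilon$.*

*Proof:* By Jensen's inequality, $\log Z\ge-Cn$ is likely. We may therefore restrict to $\mathrm{KL}(\mu\|P^n)\le Cn$, which bounds the second moments. Slice $v$ into intervals of length $1/n$, and use $\beta=\mathsf b(v)$ on each. For any family $\mathcal M$ in one slice, (9) and (11) give
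$$\int\exp\sup_{\mathcal M}\big[T+\tfrac12(|y-Au|-\omega)^2\big]d\Xi\le e^{o(n)}\,\mathbb E_te^{-\inf_{\mathcal M}\mathrm{KL}(\mu\|\mu^t)}.$$
The average variance of $\mu^t$ and the empirical law of its means concentrate exponentially. There are three cases.

- If $v$ is separated from $v_*$, Condition U separates it from $\operatorname{mmse}(\mathsf b(v))$. The right side is then exponentially small by (4).
- If $v$ is close to $v_*$ but $u$ is not typical, (4) applies again.
- If $v$ is close to $v_*$ but the residual condition fails, the added square is at least $cn$.

Hence the supremum $T'$ over all offending laws satisfies $\int e^{T'}d\Xi\le e^{-2cn}$ for some $c>0$. The probability that $Z\le e^{T'+cn}$ is at most $e^{cn}\int e^{T'}d\Xi\le e^{-cn}$. ∎

**Lemma 6.** *There is $\delta_1>0$ such that, for all $B,\varepsilon_0$, the following holds with probability at least $1-e^{-Bn}$ over $A$. Suppose $\|A\|\le B$ and $|y|\le B\sqrt n$. Let $\mu=\otimes\mu_{u_i,b,\zeta_i}$, where $u$ is $\delta_1$-typical and $|b-b_*|,|\zeta_i|\le\delta_1$. Let $a\in[0,1]^n$ and $|u'|\le B\sqrt n$. Then the set on which $d(a,x)$ and $|x-u'|^2/n$ are both within $\varepsilon_0$ of their $\mu$-means has $Z$-measure at least $e^{T(\mu)-\varepsilon_0n}$.*

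*Proof:* By continuity it suffices to treat a net of $e^{C(\varepsilon_0)n}$ parameters $(u,b,\zeta)$, each with failure probability $e^{-B'n}$ for a large $B'$. Fix one, and let $v=v(\mu)$. By Chebyshev's inequality there is a set $\Omega_1$ with $\mu(\Omega_1)\to1$ on which $|x-u|^2$ and $\log(d\mu/dP^n)$ are within $o(n)$ of their means. Define
$$Z_1=\int_{\Omega_1}e^{-|A(x-u)|^2/2}d\mu,\qquad z_n=(1+sv)^{-\rho n/2}.$$
Then $Z_1\le1$ and $\mathbb EZ_1=z_ne^{o(n)}$.

*Step 1: laws far from $\mu$ contribute little.* Consider product laws $\mu'$ with mean $u+w$, where $|w|^2=\alpha n$, and with $v(\mu')=v-\alpha+o(1)$. Put
$$T_1(\mu')=-\tfrac12|Aw|^2-\mathrm{KL}(\mu'\|\mu)-\tfrac{\rho n}2\log(1+s(v-\alpha)).$$
We claim that, for each $\varepsilon>0$,
$$\mathbb E\exp\sup\{T_1(\mu'):\mathrm{KL}(\mu'\|\mu)>\varepsilon n\}\le z_ne^{-c(\varepsilon)n}. \tag{12}$$
This is immediate when $\alpha$ is below a small multiple of $\varepsilon$. On each remaining shell, use (10) and (11) with the centered version of $\mu$ as prior and with $\beta=\mathsf b(v-\alpha)-\mathsf b(v)$. The maximizer in $J$ has $\chi^2=(1+s(v-\alpha))/(1+sv)$, and $J+\beta(v-\alpha)/2=\rho\log\chi$. The shell therefore contributes at most
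$$z_ne^{o(n)}\,\mathbb E_te^{-\inf\mathrm{KL}(\mu'\|\mu^t)}.$$
Let $\psi(\alpha)=\mathbb E_tv(\mu^t)-(v-\alpha)$, so that $\psi(0)=0$. As $\delta_1\to0$, this function converges in $C^1$ to $\operatorname{mmse}(\mathsf b(v_*-\alpha))-(v_*-\alpha)$. By Condition U, the limit is positive on $(0,v_*]$ and has slope $b_*^2\Delta/\rho$ at zero. Fix $\delta_1$ so that $\psi(\alpha)\ge c\alpha$. Concentration of $v(\mu^t)$ and (4) now give (12).

*Step 2: a suitable law exists with probability $e^{-Cn}$.* Let $\mathcal E$ be the set of matrices for which some $\varepsilon$-pure $\nu$ on $\Omega_1$ satisfies
$$\mathrm{KL}(\otimes\nu_i\|\mu)\le\varepsilon n,\qquad\tfrac12\mathbb E_\nu|A(x-u)|^2+\mathrm{KL}(\nu\|\mu)\le-\log z_n+\varepsilon n.$$
Apply Lemma 2 and (8) to $Z_1$, and Lemma 3 with accuracy $c(\varepsilon)/4$ and a negligible failure probability. Off $\mathcal E$, either $Z_1\le z_ne^{-\varepsilon n/2}$, or $\log Z_1$ exceeds the supremum in (12) by at most $c(\varepsilon)n/2$. So the complement of $\mathcal E$ contributes an exponentially small part of $\mathbb EZ_1$. Since $Z_1\le1$, it follows that $\Pr(\mathcal E)\ge z_ne^{-o(n)}$.

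*Step 3: amplification.* By isoperimetry, except with probability $e^{-B'n}$, the matrix $A$ lies within Frobenius distance $B''$ of some $A'\in\mathcal E$. The constant $B''$ does not depend on $\varepsilon$. For the law $\nu$ belonging to $A'$, purity and (4) give
$$\mathbb E_\nu|(A-A')(x-u)|^2\le CB''^2\varepsilon n.$$
Expanding the square in $\mathcal G$ gives $\mathcal G(\nu)\ge T(\mu)-C(B,B'')\sqrt\varepsilon\,n$.

By purity and (4), the set $\mathcal S$ in the statement has $\nu(\mathcal S)\to1$ as $\varepsilon\to0$. Finally, data processing and $Z\le1$ give $\mathcal G(\nu)\le\nu(\mathcal S)\log Z(\mathcal S)+\log2$. Since $T(\mu)\ge-Cn$, a small enough $\varepsilon$ completes the proof. ∎

Fix a large $C_0$ and then a much larger $B$. Call $(A,y)$ *regular* if $\|A\|\le C_0$, $|y|\le C_0\sqrt n$, and Lemmas 3 and 6 hold with accuracies tending to zero sufficiently slowly. Regularity is likely, and its last requirement fails with probability at most $2e^{-Bn}$. For regular observations most posterior mass lies in a ball of radius $O(\sqrt n)$. Lemmas 2 and 3 and (8) thus give $\log Z\le\sup_\mu T(\mu)+o(n)$.

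### C. Critical points

Define
$$F^a(u,b,\lambda)=-\tfrac12|y-Au|^2+nK(b)-\sum_ir^{a_i}(u_i;b,\lambda),\qquad F=\min_{a\in[0,1]^n}F^a.$$
For every product law $\mu$ with mean $u$ and average variance $v$,
$$T(\mu)+\lambda n\,\mathbb E_\mu d(a,x)\le F^a(u,\mathsf b(v),\lambda). \tag{13}$$
For $\mu=\otimes\mu_{u_i,b,\lambda(1-2a_i)}$,
$$F^a(u,b,\lambda)\le T(\mu)+\lambda n\,\mathbb E_\mu d(a,x). \tag{14}$$

Let $(u^\circ,b^\circ)$ maximize $F(u,b,0)$ over $u\in\mathbb R^n$ and $b\in(0,\rho s]\cap n^{-1}\mathbb Z$. Let $\mu^\circ=\otimes\mu_{u_i^\circ,b^\circ,0}$. For regular observations, (13) and (14) give
$$T(\mu^\circ)\ge F(u^\circ,b^\circ,0)\ge\sup T-O(1)\ge\log Z-o(n). \tag{15}$$
In particular, $b^\circ=\mathsf b(v(\mu^\circ))+o(1)$.

A *base point* is a tuple $(u,z,b,\lambda)$ with $z\in\mathbb R^m$. Associate with it
$$h_i=r_u(u_i;b,\lambda),\qquad\Gamma=\operatorname{diag}\,r_{uu}(u_i;b,\lambda),\qquad\beta=s|z|^2/n.$$
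It is *$\delta$-typical* if $u$ is $\delta$-typical and $|b-b_*|,|\beta-b_*|,\lambda\le\delta$. By Lemma 5, for each $\delta$ the base point $(u^\circ,y-Au^\circ,b^\circ,0)$ is likely to be $\delta$-typical.

Let $\mathbb Q$ be the law of $(A,y)$ obtained by conditioning the Gaussian matrix on $A^Tz=h$ and setting $y=Au+z$. Under $\mathbb Q$, the vector $u$ is a critical point of $F(\cdot,b,\lambda)$, and
$$A^TA=\tilde A^T\tilde A+hh^T/|z|^2,$$
where $\tilde A$ is $(m-1)\times n$ with i.i.d. $\mathcal N(0,s/n)$ entries. For measurable $f\ge0$, the Kac–Rice formula reads
$$\int\sum_{u\text{ critical}}e^Ff\,d\Xi=e^{nK(b)}\iint\frac{e^{-|z|^2/2}}{(2\pi)^{m/2}}\prod_i\frac{e^{-h_i^2/(2\beta)-r(u_i)}}{\sqrt{2\pi\beta}}\;\mathbb E_{\mathbb Q}\big[|\det(A^TA+\Gamma)|f\big]\,du\,dz. \tag{16}$$
We count only points with $z\ne0$ at which $r$ is smooth in every coordinate. There the map $(A,z,u)\mapsto A^Tz-h$ is a submersion, so (16) follows from the coarea formula.

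Strong concavity in $(u,b,\lambda)$ will refer to the squared norm $|u|^2+nb^2+n\lambda^2$. We decrease $\delta_1$ as needed in the next two lemmas.

**Lemma 7.** *Uniformly over $\delta_1$-typical base points, the following is likely under $\mathbb Q$. For every $a\in[0,1]^n$ with $|a-a_0(u)|\le\delta_1\sqrt n$, the function $F^a-n\Lambda$ is strongly concave on*
$$|u'-u|\le\delta_1\sqrt n,\qquad|b'-b_*|\le\delta_1,\qquad0\le\lambda'\le\delta_1.$$

*Proof:* The second derivative in the direction $(w,\dot b,\dot\lambda)$ is
$$-|\tilde Aw|^2-\frac{\langle h,w\rangle^2}{|z|^2}-\sum_i\nabla^2r^{a_i}[(w_i,\dot b,\dot\lambda)]+n(K''\dot b^2-\Lambda''\dot\lambda^2).$$
By Gordon's inequality, it suffices to bound this uniformly with $|\tilde Aw|^2$ replaced by $\frac sn(|H||w|-\langle N,w\rangle)_+^2$. For $x\ge0$ and $0<t<1$ we have $(x-x')_+^2\ge tx^2-tx'^2/(1-t)$. So the replacement is at least
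$$\beta'|w|^2-\frac{\langle N,w\rangle^2}{n\,(|H|^2/(n\beta')-1/s)}.$$
Take $\beta'$ slightly below $b_*$. Since $\Delta>0$,
$$\rho/\beta'-1/s>\mathbb E\,(1/V-b_*+\beta')^{-1}. \tag{17}$$

The resulting form in $w$ is diagonal up to finite rank. Its negativity is determined by the Gram matrix of $N$, $h$, $(r^{a_i}_{ub})$ and $(r^{a_i}_{u\lambda})$ with weights $n^{-1}(r^{a_i}_{uu}+\beta')^{-1}$. The factors $(r^{a_i}_{uu}+\beta')^{-1}$ are bounded and Lipschitz, and the $N_i^2$ and $h_i^2$ have small empirical tails. Hence, on a likely event, the Gram matrix is uniformly as close as we wish to its population value when $\delta_1$ is small. In that limit $N$ is orthogonal to the other vectors, and its direction is negative by (17).

By continuity, it remains to check the population form without $N$ at $\beta'=b_*$. It is negative when $\dot b=\dot\lambda=0$. Otherwise put $L=\dot\lambda\ell+\vartheta S$ with $\vartheta=-\dot b/2$. Differentiating the Legendre transform shows that the form is
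$$\mathbb E\Big[\operatorname{Var}(L|R)-\frac{(w-\operatorname{Cov}(L,X|R))^2}V\Big]-\frac s{b_*}(\mathbb Ehw)^2-\frac{2\rho\vartheta^2}{b_*^2}-\sigma^2\dot\lambda^2.$$
Use $-sx^2/b_*\le2\eta x/b_*+\eta^2/(b_*s)$ with $\eta=\theta\dot\lambda-\vartheta$, and maximize over $w$ pointwise. The result is the left side of (7), which is strictly negative. ∎

On a small fixed interval about $b_*$, define
$$\Theta=\min_{\beta'}\Big[\frac1n\sum_i\log(\Gamma_i+\beta')-2K(\beta')\Big].$$
For typical base points the bracket is strictly convex and has an interior minimum, because $\Delta>0$.

**Lemma 8.** *(a) Uniformly over $\delta_1$-typical base points, $\det(A^TA+\Gamma)=e^{n\Theta+o(n)}$ with $\mathbb Q$-probability tending to one. Its second moment is at most $e^{2n\Theta+o(n)}$.*

*(b) Let $\mathcal U$ be a set of vectors and $\mathcal E$ a property of the observation and base point. Both may depend on $b$. The probability that the observation is regular, its base point at $u^\circ$ is $\delta_1$-typical, $u^\circ\in\mathcal U$ and $\mathcal E$ holds is at most*
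$$e^{o(n)}\,\sup_pp^{\otimes n}(\mathcal U)\,\sup\mathbb Q(\mathcal E)^{1/2}.$$
*The second supremum is over $\delta_1$-typical base points with $\lambda=0$ and $u\in\mathcal U$. The first is over a family of densities that are uniformly bounded, and uniformly positive on compact sets.*

*Proof:* (a) Pass to a subsequence along which the empirical law of the $\Gamma_i$ converges. By the Marchenko–Pastur theorem [24], the spectral law of $A^TA+\Gamma$ converges to a law $\varpi$. Its transform $G(t)=\int(x+t)^{-1}d\varpi$ satisfies
$$G(t)=\mathbb E\big(\Gamma+t+\mathsf b(G(t))\big)^{-1}$$
for large $t$. By Lemma 7, the support of $\varpi$ is bounded below by some $c>0$.

Let $\beta_0$ be the minimizer defining $\Theta$. For $x\ge\beta_0$, put $G_x=\mathbb E(\Gamma+x)^{-1}$ and $t(x)=x-\mathsf b(G_x)$. Then $t(\beta_0)=0$ and
$$t'(x)=1-\frac{\rho s^2\,\mathbb E(\Gamma+x)^{-2}}{(1+sG_x)^2}.$$
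This derivative is positive at $\beta_0$, and it is nondecreasing by Cauchy–Schwarz. By analyticity, $G(t(x))=G_x$ for all $x\ge\beta_0$. The functions $\int\log(x'+t(x))\,d\varpi(x')$ and $\mathbb E\log(\Gamma+x)-2K(\mathsf b(G_x))$ have equal derivatives, and their difference vanishes at infinity. Hence $\int\log x\,d\varpi=\lim\Theta$.

Finally, the trace of $\log\max(|\cdot|,c)$ applied to $A^TA+\Gamma$ is a $C$-Lipschitz function of the standardized entries of $\tilde A$. It bounds $\log|\det|$ from above, with equality on the event of Lemma 7. Gaussian concentration proves both claims.

(b) By (15) we may replace $Z$ by $e^{F+o(n)}$, sum over the grid of $b$, and use (16). Apply Cauchy–Schwarz and part (a), and bound $\Theta$ by its bracket at $\beta'=\beta+x$. A slice of $z$ at a given $\beta$ has Gaussian measure $e^{nK(\beta)+o(n)}$. The integral over $u$ factorizes. It leaves $p^{\otimes n}(\mathcal U)$, with $p\propto(r_{uu}+\beta')e^{-r_u^2/(2\beta)-r}$, times the exponential of $n$ times
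$$\Phi(0,b,\beta)+2K(\beta)-2K(\beta+x)+\log\big(1+x\,\mathbb E_\varrho(r_{uu}+\beta)^{-1}\big).$$
Take $x=-2\Phi_\beta/H_1$, where $H_1=\rho/b_*^2-v_*^2$. By (5), the last display equals $\Phi-(2/H_1+o(1))\Phi_\beta^2$ as $\delta_1\to0$. On the other hand,
$$\Phi\le\min_\beta\Phi+\big(1/(2\Phi_{\beta\beta})+o(1)\big)\Phi_\beta^2,\qquad\min_\beta\Phi\le\Phi(0,b,b)=0.$$
Since $4\Phi_{\beta\beta}>H_1$, the exponent is nonpositive. ∎

### D. A neighborhood computed from the data

Fix $\delta\ll\delta_1$, and run AMP with the posterior-mean denoiser. By state evolution [7], its limiting mean squared errors follow $v_{t+1}=\operatorname{mmse}(\mathsf b(v_t))$ from $v_0=\kappa$. They decrease to $v_*$. Let $\bar u$ be a fixed iterate whose limiting error is below $v_*+\delta^2/200$.

The denoiser and its derivative are Lipschitz. So, when $\|A\|$ and $|y|/\sqrt n$ are bounded,
$$|\bar u(A,y)-\bar u(A',y')|\le C_\delta\big(\sqrt n\|A-A'\|+|y-y'|\big). \tag{18}$$
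The quantile map from $\mathcal N(0,1)$ to $P$ is also Lipschitz. Isoperimetry therefore shows that $X$ is likely to lie in
$$\Omega=\{x:|x-\bar u|^2\le n(v_*+\delta^2/100)\}.$$
Define the convex sets
$$\mathcal N=\{(u,b):|u-\bar u|\le\delta\sqrt n,\ |b-b_*|\le\delta\},\qquad\mathcal A=\{a\in[0,1]^n:|a-a_0(\bar u)|\le\delta_1\sqrt n/2\},$$
and put $f_a(\lambda)=\max_{\mathcal N}F^a(\cdot,\cdot,\lambda)$.

**Lemma 9.** *Fix a small $\eta>0$. There is $\lambda_0>0$ such that the observation is likely to be regular and to have the following properties. We then call it good.*

1. *The base point at $u^\circ$ is $\eta$-typical, $|u^\circ-\bar u|\le\delta\sqrt n/4$, $Z(\Omega^c)\le e^{-cn}Z$, and $F(u^\circ,b^\circ,0)=\log Z+o(n)$.*
2. *For $a\in\mathcal A$, the function $F^a-n\Lambda$ is strongly concave on $\mathcal N\times[0,\delta]$. On this set, $\min_aF^a$ is attained in $\mathcal A$.*
3. *For $0\le\lambda\le\lambda_0$ and every $a$, $\ \log\int_\Omega e^{\lambda nd(a,x)}Z(dx)\le f_a(\lambda)+o(n)$.*
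4. *The vector of posterior inclusion probabilities is within $o(\sqrt n)$ of $(\pi(u_i^\circ;b^\circ,0))_i$.*

*Proof:* Typicality follows from Lemma 5, and the bound on $Z(\Omega^c)$ from Markov's inequality. Apply Lemma 6 to $\mu^\circ$ with $u'=\bar u$. With (15), it gives the claim about $\log Z$. It also shows that the set in that lemma meets $\Omega$, so
$$|u^\circ-\bar u|^2+nv(\mu^\circ)\le n(v_*+\delta^2/100)+o(n).$$
By Lemma 5 we may assume $v(\mu^\circ)\ge v_*-\delta^2/100$. This proves 1.

For 2, transfer Lemma 7 to $u^\circ$ by Lemma 8(b). The law of $M$ has no atom at $\pm u_{b_*}$. So for small $\delta$ the vectors $a_0(\bar u)$, $a_0(u^\circ)$ and all the minimizing vectors are within $\delta_1\sqrt n/4$ of each other.

For 3, take a pure cell of the tilted posterior on $\Omega$, and let $\mu$ be the product of its marginals. By (8) and Lemma 3, the left side is at most $T(\mu)+\lambda n\mathbb E_\mu d+o(n)$. It is also at least $\log Z-1$. For small $\lambda_0$, Lemma 5 therefore applies to $\mu$. As in part 1, its mean $u$ and average variance $v$ satisfy $(u,\mathsf b(v))\in\mathcal N$. Now use (13).

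For 4, do the same at $\lambda=0$ for every cell supplied by Lemma 2. This gives
$$\log Z-o(n)\le T(\mu)=F(u,\mathsf b(v),0)-\sum_i\mathrm{KL}(\mu_i\|\mu_{u_i,\mathsf b(v),0}).$$
By 1 and (15), the sum is $o(n)$ and $(u,\mathsf b(v))$ maximizes $F(\cdot,\cdot,0)$ up to $o(n)$. Strong concavity and (4) give the claim for each cell. Average over the cells. ∎

**Lemma 10.** *If $\eta$ is small, then $\mathbb Q\{|u-\bar u|\le\delta\sqrt n\}\to1$ uniformly over $\eta$-typical base points.*

*Proof:* By Lemmas 9 and 8(b), some $\eta$-typical base point with $\lambda=0$ gives probability $e^{-o(n)}$ to the event that $|u-\bar u|\le\delta\sqrt n/4$ and $\|A\|\le C_0$. Isoperimetry and (18) raise this probability to $1-o(1)$, with $\delta/2$ in place of $\delta/4$.

AMP is equivariant under column permutations and invariant under row rotations. Using these symmetries, align any other $\eta$-typical base point with this one. Their vectors $u$ and $h$ are then within $C\eta\sqrt n$, and their residuals are parallel. Couple the two laws with the same $\tilde A$. The matrices differ by $C\eta$ in norm and the vectors $y$ by $C\eta\sqrt n$. Apply (18) again. ∎

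We fix $\eta$ small enough for Lemmas 10 and 11. We then choose $D_1-D_*$ small, so that the exceptional events above are exponentially less probable than $e^{-nE(D_1)}$.

### E. Proof of Theorem 1

*Achievability.* Define
$$\hat a\in\arg\min_{a\in\mathcal A}\ \max_{0\le\lambda\le\delta}\,[f_a(\lambda)-n\Lambda(\lambda)]. \tag{19}$$
The function $F^a$ is convex in $a$. On good observations, Lemma 9(2) and the minimax theorem show that the value of (19) is
$$F_{\max}=\max_{\mathcal N\times[0,\delta]}(F-n\Lambda).$$
Put $(b,\lambda)$ on a grid of spacing $1/n$, and enlarge the range of $u$ to $|u|\le B\sqrt n$. Apply (9) with $f(u)=-\sum_ir(u_i;b,\lambda)$ and the minimizing $\beta$. Since $\min_\beta\Phi\le\Lambda$,
$$\int_{\rm good}e^{F_{\max}}d\Xi\le e^{o(n)}. \tag{20}$$
Given $D$, choose $\lambda$ with $\Lambda'(\lambda)=D$. Markov's inequality and Lemma 9(3) give
$$\Pr\{d(\hat a,X)>D,\ \text{good},\ X\in\Omega\}\le e^{-n\lambda D+n\Lambda(\lambda)+o(n)}\int_{\rm good}e^{F_{\max}}d\Xi\le e^{-nE(D)+o(n)}.$$

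It suffices to solve (19) to accuracy $o(n)$. On good observations it is a convex–concave problem whose diameter and gradients are bounded after normalization. Averaged projected gradient descent–ascent reaches this accuracy with any number of steps that tends to infinity.

*Converse.* Fix a small $\lambda>0$, and let $(b,\beta)$ be the critical point of $\Phi(\lambda,\cdot,\cdot)$. In (16), restrict $s|z|^2/n$ to within $1/n$ of $\beta$. Restrict the empirical law of $u$ to a slowly shrinking neighborhood of the law of the minimizer $u(t)$, $t\sim\varrho$. These base points are $\eta$-typical.

Require also that $\|A\|\le C_0$, that $|y|\le C_0\sqrt n$, and that the conclusions of Lemmas 7 and 10 hold. These requirements have $\mathbb Q$-probability tending to one. An observation has at most one such critical point, since any two lie in a common ball on which $F(\cdot,b,\lambda)$ is strongly concave. Let $\mathcal B$ be the set of observations that have one.

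Since $\Phi_\beta=0$, equation (5) shows that the minimizer in $\Theta$ is $\beta+o(1)$. The factor $\prod_i(\Gamma_i+\beta)$ from Lemma 8(a) is then, up to $\beta^n$, the Jacobian from $u$ to $t$. Thus (16) gives
$$\int_{\mathcal B}e^{F(u,b,\lambda)}d\Xi\ge e^{n\Phi(\lambda,b,\beta)-o(n)}=e^{n\Lambda(\lambda)-o(n)}.$$

Let $\mu$ be the product law in (14) for $a=a(u;b,\lambda)$, with inclusion probabilities $\pi_i$. Differentiating (3) in $\lambda$ shows that $\frac1n\sum_i\min(\pi_i,1-\pi_i)=\Lambda'(\lambda)+o(1)$. Hence
$$\int_{\mathcal B}e^{T(\mu)}d\Xi\ge e^{-nE(\Lambda'(\lambda))-o(n)}.$$
Irregular observations contribute at most $e^{(C-B)n}$, because $T\le0$ and $|y|\le C_0\sqrt n$. We discard them.

Every $a\in[0,1]^n$ has $\mathbb E_\mu d(a,x)\ge\Lambda'(\lambda)-o(1)$. If $D<\Lambda'(\lambda)$, Lemma 6 gives $Z\{d(a,x)>D\}\ge e^{T(\mu)-o(n)}$ for all $a$ simultaneously. Integrate over $\mathcal B$ and let $\Lambda'(\lambda)\downarrow D$. ∎

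### F. Proof of Theorem 2

Since $p_n^{\rm set}\ge p_n^{\rm frac}$, only achievability remains. Fix $\lambda$ with $\Lambda'(\lambda)=D$. On a good observation, let $(a;u,b)$ be the saddle point of $F^a(u,b,\lambda)$ on $\mathcal A\times\mathcal N$. Only coordinates with $|\zeta_0(u_i;b)|<\lambda$ are fractional. Round them independently and without bias. By Hoeffding's lemma, each one multiplies the exponential moment in Lemma 9(3) by at most $e^{\lambda^2}$.

Repeat (20) for this $\lambda$, with $r$ replaced by $r-\lambda^2\mathbf 1\{|\zeta_0|\le2\lambda\}$. By strong convexity, the minimum in (3) changes only on a set of $t$ of length $O(\lambda)$, and there by at most $\lambda^2$. So $\Phi$ increases by $O(\lambda^3)$, and the rounded estimate has exponent at least $E(D)-C\lambda^3$. Some deterministic rule does at least as well. Equation (6) completes the proof. ∎

### G. Proof of Theorem 3

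Put $\tau=D-D_*$. The idea is that tilting the posterior toward the error event pushes many nearly tied coordinates across the decision threshold. Reversing those decisions reduces the error probability.

For a base point $(u,z,b^\circ,0)$, let
$$a_i^\circ=\mathbf 1\{|u_i|>u_{b^\circ}\},\qquad I=\{i:\big||u_i|-u_{b^\circ}\big|\le\tau\},\qquad\varsigma_i=(1-2a_i^\circ)\operatorname{sign}u_i.$$
The sign $\varsigma_i$ points across the threshold.

**Lemma 11.** *Fix $M_0,C_1,c_1$, and let $\tau$ be small. Suppose the base point is $\eta$-typical, $|I|\ge c_1\tau n$, $\lambda\in[\tau/C_1,C_1\tau]$ and $|b-b^\circ|\le C_1\tau$. Let $u+w$ maximize $F^{a^\circ}(\cdot,b,\lambda)$ over $|w|\le\delta_1\sqrt n$. With $\mathbb Q$-probability at least $1-e^{-c\tau n}$, at least $c\tau n$ indices $i\in I$ satisfy*
$$M_0\tau\le\varsigma_iw_i\le u_{b_*}/2.$$
*The constant $c$ does not depend on $\tau$.*

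*Proof:* Work on the likely event that Lemma 7 holds and $\|A\|\le C_0$. The gradient at $u$ has norm $O(\tau\sqrt n)$, so $|w|\le C\tau\sqrt n$. Stationarity reads
$$-\tilde A^T\tilde Aw-h\langle h,w\rangle/|z|^2=r_u^{a^\circ}(u+w;b,\lambda)-r_u(u;b^\circ,0). \tag{21}$$

*Step 1: it is likely that $|\tilde Aw|\ge c\tau\sqrt n$.* Let $e_i=(b-b^\circ)r^{a_i^\circ}_{ub}+\lambda r^{a_i^\circ}_{u\lambda}$, evaluated at the base point. As functions of $u_i$, the second derivative here jumps at the threshold, while the first is continuous and not identically zero. They are therefore linearly independent, and $|e|\ge c\tau\sqrt n$ for small $\eta$.

Suppose $|\tilde Aw|\le\varepsilon\tau\sqrt n$. The analytic function $q_{uu}$ vanishes only on a null set. So outside a set $I'$ of at most $\delta_2n$ indices we have $|\Gamma_i|\ge c$ and $|w_i|\le C\tau$. For these indices, the right side of (21) is $\Gamma_iw_i+e_i+O(\tau^2)$. Hence $w$ is within $C(\varepsilon+\tau)\tau\sqrt n$ of $\mathcal L+\mathbb R^{I'}$, where $\mathcal L$ has dimension at most two and depends only on the base point and $(b,\lambda)$.

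For small fixed $\delta_2$, a union bound makes it likely that $|\tilde Ax|\ge c|x|$ on all these subspaces. Then $|w|\le C(\varepsilon+\tau)\tau\sqrt n$, and (21) gives the same bound for $|e|$. This is a contradiction when $\varepsilon$ and $\tau$ are small.

*Step 2: one coordinate.* For $i\in I$, let $w^{(i)}$ be the maximizer subject to $w_i=0$. It is independent of the column $\tilde A_i$. The $i$th partial derivative there is
$$\xi_i=-\langle\tilde A_i,\tilde Aw^{(i)}\rangle+O(\tau).$$
Strong concavity gives $|w-w^{(i)}|\le C|\xi_i|$, which is $o(\sqrt n)$ in probability. By Step 1, the inner product is therefore conditionally Gaussian with variance at least $c\tau^2$, with probability tending to one.

Moving only coordinate $i$ increases the objective by at least $\xi_i^2/C$. By concavity, the full increase is at most $\xi_iw_i$. So $\xi_iw_i\ge\xi_i^2/C$, and
$$\mathbb Q\{\varsigma_iw_i\ge(M_0+1)\tau\}\ge c(M_0)>0.$$

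*Step 3: concentration.* By strong concavity and (21), $w/\tau$ is a $C$-Lipschitz function of the standardized entries of $\tilde A$ on the event under consideration. The same holds for
$$\Big(\sum_{i\in I}\min\{1,(\varsigma_iw_i/\tau-M_0)_+\}^2\Big)^{1/2}.$$
Extend this function to all matrices with the same Lipschitz constant. By Step 2 its second moment is at least $c|I|$, so it exceeds $c\sqrt{|I|}$ except with probability $e^{-c\tau n}$. Finally, only $O(\tau^2n)$ indices have $|w_i|>u_{b_*}/2$. ∎

Call a probability *negligible* if it is at most $e^{-c\tau^2n}p_n^{\rm frac}(D)$. By Theorem 1, this includes $e^{-c\tau n}$ when $\tau$ is small. Lemma 8(b) and binomial tail bounds show that, outside a negligible event, the observation is good and has three further properties at $u^\circ$.

- We have $|I|\ge c_1\tau n$.
- The conclusion of Lemma 11 holds for all admissible $(b,\lambda)$ on a grid of spacing $1/n$.
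- The marginal MAP estimate differs from $a^\circ$ in fewer than $\tau^3n/2$ places.

For the last property, note that a sufficiently narrow window about the thresholds contains more than $\tau^3n/4$ coordinates with probability at most $e^{-n}$. Outside that window, use Lemma 9(4).

Write $f=f_{a^\circ}$ and $d_0=f'(0)/n$. Since $a^\circ$ is binary, $\partial_\lambda^2F^{a^\circ}=-\sum_iq_{\zeta\zeta}\ge cn$ on $\mathcal N$. Together with Lemma 9(2), this gives
$$c\lambda\le f'(\lambda)/n-d_0\le C\lambda. \tag{22}$$
We distinguish three cases, with $c_2$ small and $C_2$ large.

*Case 1: $D-d_0\le c_2\tau$.* Take $\Lambda'(\lambda)=D$. For every $u$, definition (2) gives $r(u;b,0)-r(u;b,\lambda)\ge\lambda\min(\pi,1-\pi)$, where $\pi=\pi(u;b,0)$. There is an additional $c\lambda^2$ when $u$ is bounded and away from the thresholds. Hence
$$F(u^\circ,b^\circ,\lambda)\ge\log Z+n(\lambda d_0+c\lambda^2)-o(n).$$
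By (20), this case has probability at most $\exp(-n[E(D)+c\lambda^2-c_2\tau\lambda]+o(n))$. Since $\lambda$ is of order $\tau$, this is negligible for small $c_2$.

*Case 2: $D-d_0\ge C_2\tau$.* Use the estimate $a^\circ$. By (22) and Lemma 9(3), its conditional probability of error with $X\in\Omega$ is at most $e^{-cC_2^2\tau^2n}$. This is negligible for large $C_2$.

*Case 3: $c_2\tau<D-d_0<C_2\tau$.* Choose a grid value $\lambda$ with $f'(\lambda)/n=D+\tau^3+o(1)$. By (22), it is of order $\tau$. The maximizer defining $f(\lambda)$ is interior, with $|b-b^\circ|\le C\tau$, and rounding $b$ to the grid has an $o(n)$ effect. These bounds determine $C_1$. By (14) and Lemma 6,
$$Z\{x:d(a^{\rm MAP},x)>D\}\ge\exp\big[f(\lambda)-n\lambda(D+\tau^3)-o(n)\big]. \tag{23}$$

Obtain $a'$ from $a^\circ$ by reversing $k_0=\lfloor c\tau n\rfloor$ of the decisions supplied by Lemma 11. At each of them the tilted inclusion probability lies on the opposite side of $1/2$, by at least $(cM_0-C)\tau$. At the old maximizer, the reversals therefore lower $F^a$ by at least $(cM_0-C)\tau^2k_0$. They create a gradient of norm $O(\tau\sqrt{k_0})$, so by strong concavity maximizing again recovers at most $C\tau^2k_0$. The constants multiplying $\tau^2k_0$ do not depend on $M_0$.

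Fixing $M_0$ large gives $f_{a'}(\lambda)\le f(\lambda)-c\tau^3n$. By Lemma 9(3),
$$Z\{x\in\Omega:d(a',x)>D\}\le\exp\big[f(\lambda)-n\lambda D-c\tau^3n+o(n)\big].$$
Compare this with (23), noting that $\lambda\tau^3=O(\tau^4)$, and integrate. Combining the three cases,
$$p_n^{\rm set}(D)\le e^{-c\tau^3n}p_n^{\rm MAP}(D)+e^{-c\tau^2n}p_n^{\rm frac}(D).$$
Since $p_n^{\rm frac}\le p_n^{\rm MAP}$, the theorem follows. ∎

### H. Proof of Proposition 1

The fixed points are the zeros of $\rho/b-1/s-\operatorname{mmse}(b)$ on $(0,\rho s]$. This function is positive near zero and negative at $\rho s$. Its derivative is $\mathbb EV^2-\rho/b^2$. It therefore suffices to show that $b^2\mathbb EV^2<\rho$ on this interval. The second claim follows from $\mathbb EV^2\le\mathbb EX^4=3\kappa$.

For the first, put $t=R^2/(1+b)$ and $L=\log(\sqrt{1+b}/\kappa)\ge\log2$. Then
$$bV\le\Pi+\Pi(1-\Pi)t,\qquad1-\Pi\le\min(1,e^{L-t/2}).$$
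The second inequality implies $(1-\Pi)^2t^2\le CL^2e^{-t/(4L)}$. Given $X\ne0$, the variable $t$ has the law of $bN^2$. Hence
$$b^2\mathbb EV^2\le2\kappa+C\kappa L^2\Big(1+\frac b{2L}\Big)^{-1/2}\le C\kappa\log^2(1/\kappa),$$
where the last step treats $b\le1/\kappa$ and $b>1/\kappa$ separately. ∎

## References

[1] G. Reeves and M. Gastpar, "A note on optimal support recovery in compressed sensing," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2009.

[2] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[3] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Trans. Inf. Theory*, 2013.

[4] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, 2013.

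[5] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[7] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[8] C. Rush and R. Venkataramanan, "Finite sample analysis of approximate message passing algorithms," *IEEE Trans. Inf. Theory*, 2018.

[9] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, 1974.

[10] N. Merhav, "On optimum strategies for minimizing the exponential moments of a loss function," *Commun. Inf. Syst.*, 2011.

[11] F. Krzakala, A. Manoel, E. W. Tramel, and L. Zdeborová, "Variational free energies for compressed sensing," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014.

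[12] J. Qiu and S. Sen, "The TAP free energy for high-dimensional linear regression," *Ann. Appl. Probab.*, 2023.

[13] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," preprint, 2023.

[14] J. Liu and Z. Yu, "TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models," arXiv:2609.20577, 2026.

[15] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Trans. Signal Process.*, 2011.

[16] E. Subag, "Free energy landscapes in spherical spin glasses," *Duke Math. J.*, 2024.

[17] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

[18] Z. Fan, S. Mei, and A. Montanari, "TAP free energy, spin glasses and variational inference," *Ann. Probab.*, 2021.

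[19] M. Celentano, Z. Fan, and S. Mei, "Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization," *Ann. Statist.*, 2023.

[20] J. Boursier, "Large deviations for the maximum of the generalized TAP free energy," arXiv:2607.29330, 2026.

[21] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[22] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[23] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. Conf. Learning Theory*, 2015.

[24] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, 1995.
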